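# Exact Certificate Inheritance Is Undecidable for Recursive Safety Ontologies in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter compiled from an ontology lets a new robot class reuse the barrier certificate of its parent when the two have matching dynamics and generate the same constraints. Wu et al. (2026) check the second condition with a classification test that is sufficient but not necessary. We prove that no algorithm makes this test exact when rules may be recursive and the team and floor are unbounded. There is one fixed ontology, with linearly recursive rules over a single proximity relation, for which inheritance by a subclass declared in two axioms is undecidable. No computable function bounds the size of the first team in which inheritance fails.

The result holds for every norm in every dimension $n\ge2$. It covers ideal range sensors and sensors with any bounded band of uncertainty, with a minimum robot spacing of up to a third of the reliable range. It also covers sensors that may miss any pair, if the minimum spacing is positive and at most a third of the range. The cause is geometric, since the problem is decidable when proximity is an arbitrary graph. With rational Euclidean data it is also decidable without recursion, and on a line with positive spacing. The proof uses nearly densest packings to make monotone rules force a grid.

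## 1 Introduction

A robot fleet usually outlives the list of robot types for which its safety filter was designed. OntoCBF (Wu et al., 2026) addresses this by storing the safety specification in an ontology. A reasoner derives the active constraints from the classes of the robots and from a sensed relation $\mathrm{near}$, and each constraint becomes a control barrier function (CBF). A new subclass may keep the certificate of its parent if it can match the parent's dynamics and generates the same constraints.

Wu et al. establish the second condition by comparing the superclasses of the two classes. Their test rejects a subclass as soon as it occurs in a rule of its own, even if that rule can never change a constraint. It is natural to ask for the exact test, which accepts a subclass whenever no physical arrangement of robots distinguishes it from its parent. Such a test looks attainable, because rules that derive classes from neighbors are monadic Datalog programs, whose containment problem is decidable (Cosmadakis et al., 1988).

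That decision procedure ranges over all graphs, whereas sensors produce only some of them. Suppose that a subclass needs extra clearance when it is near robots of six given types. Suppose also that its parent needs the same clearance when it is near a robot of one of these types that is itself near a robot of another. A star with six leaves distinguishes the two classes. No planar scene with an ideal sensor of range $\rho$ does, because two of any six points in an open disk of radius $\rho$ are closer than $\rho$. An exact test must therefore reason about packing, and we show that this makes it impossible.

The paper makes three contributions.

1. Theorem 4 and Corollary 5 show that exact inheritance is undecidable for a fixed, linearly recursive ontology in every dimension $n\ge2$, for the sensors of Assumption 1. When inheritance fails in our construction, a team at rest violates the specification while all inherited barriers are positive.
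2. Lemmas 2 and 3 force a grid with monotone rules over one symmetric relation. They use no negation, equality, functional roles or exact distances, which is why the result survives sensing uncertainty.
3. Proposition 6 shows that finite sensing range, a second dimension and recursion are each needed.

The warehouse ontology of Wu et al. is not recursive, and their theorem about it stands. Our result limits how far their test can be completed in the same rule language. Recursion enters that language with rules as simple as "a robot near a contaminated robot counts as contaminated".

## 2 Related Work

**Reuse of certificates.** Pairwise braking barriers for teams are due to Wang et al. (2017). Bousias et al. (2026) transfer barriers between dynamical systems through simulation functions. Wu et al. (2026) add the question of whether the constraints themselves survive a change of class. We isolate that question by giving all classes the same dynamics.

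**Containment and inseparability.** Over arbitrary data, containment is decidable for monadic Datalog (Cosmadakis et al., 1988) and for much richer ontology languages (Bourhis and Lutz, 2016). Undecidability is known with functional roles (Bienvenu et al., 2014), and for inseparability by all conjunctive queries in the presence of disjunction (Botoeva et al., 2019). We borrow a standard scheme from this literature, in which one query describes a candidate computation and the other detects its defects (see Chaudhuri and Vardi, 1997). The new step is to make defects visible through geometry alone.

**Logic and geometry.** The closest results concern logics of distance, which can be undecidable in the plane (Kutz et al., 2003; Wolter and Zakharyaschev, 2005). Those logics have negation and operators for several exact distances. Monadic second-order logic is undecidable already on unit interval graphs (Dawar and Sankaran, 2022), but it is undecidable on arbitrary graphs too. The same holds for parameterized verification of broadcast networks on arbitrary graphs (Delzanno et al., 2010). Our problem becomes undecidable only when the graphs are required to be geometric.

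Breu and Kirkpatrick (1998) use gadgets of limited packing capacity to show that recognizing unit disk graphs is NP-hard. Our argument also exhausts the available room, but it does so asymptotically, so it needs no knowledge of the optimal packing. Our uncertain sensor is the quasi unit disk model (see Kuhn et al., 2008).

## 3 Problem Setting

**Ontology.** An *expression* is built from class names with $\sqcap$ and $\exists\mathrm{near}$. A robot satisfies $\exists\mathrm{near}.E$ if it is near a robot that satisfies $E$. An *ontology* has three finite parts:

- rules $E\sqsubseteq B$, where $E$ is an expression and $B$ is a class name;
- *labels*, the class names that may be asserted of a robot, all other classes being derived;
- safety axioms $\sigma=(B_\sigma,B'_\sigma,D_\sigma)$, each with two class names and a keep-out distance.

The rules lie in OWL 2 RL, and the entailed class memberships are obtained by applying them until nothing changes. Draw an arc from every name on the left of a rule to the name on its right. The ontology is *recursive* if this graph has a cycle. The recursion is *linear* if, in each rule, at most one name on the left lies on a cycle with the name on the right.

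**Scenes.** Fix a norm on $\mathbb R^n$, sensing radii $0\le\rho_-\le\rho_+$ and a minimum spacing $d_0\ge0$. A *scene* is a finite set of robots, each with one label and a position $p_a\in\mathbb R^n$, together with a symmetric irreflexive relation $\mathrm{near}$. For all distinct robots $a,b$ we require $\|p_a-p_b\|\ge d_0$ and

$$
\|p_a-p_b\|<\rho_-\ \Longrightarrow\ \mathrm{near}(a,b)\ \Longrightarrow\ \|p_a-p_b\|<\rho_+ . \tag{1}
$$

Distances in the graph $\mathrm{near}$ are counted in *hops*.

**Assumption 1 (Sensor).** The range $\rho_+$ is finite, and one of the following holds.

- **(A)** $\rho_->0$ and $d_0\le\rho_-/3$.
- **(B)** $d_0>0$ and $\rho_-\le d_0\le\rho_+/3$.

Case (A) allows any ratio $\rho_+/\rho_-$. It includes the sensor of Wu et al., with $\rho_-=\rho_+=7$ m in the Euclidean plane. In case (B) the sensor may miss any pair, for instance through occlusion.

**Constraints and barriers.** The active constraints of a scene are the triples $(\sigma,a,b)$ for which $\mathrm{near}(a,b)$ holds and $B_\sigma(a)$ and $B'_\sigma(b)$ are entailed. Such a constraint requires $d=\|p_a-p_b\|\ge D_\sigma$. It is enforced through the barrier $\sqrt{2A(d-D_\sigma)}+\dot d$, where $A>0$ is the braking capability of the pair. For robots at rest with $d>D_\sigma$, this barrier is positive and stays constant under zero input. All our classes have the same dynamics and capability, so equal constraints give equal filters and equal certificates.

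**Definition 1 (Exact inheritance).** Let $C'\sqsubseteq C$ be labels. A *counterexample* is a scene with a robot labeled $C$ whose relabeling as $C'$ changes the active constraints. The class $C'$ *inherits* from $C$ if there is no counterexample.

Entailment is monotone, so relabeling can only add constraints. Inheritance also covers the relabeling of several robots, one at a time.

**Objective.** We ask whether an algorithm can decide inheritance for a fixed norm and sensor.

## 4 Compiling a Machine into an Ontology

Let $n\ge2$ and let Assumption 1 hold. Rescale so that $\max(\rho_-,d_0)=1$, and write $\lambda=\rho_+$. Put $\eta=1/3$ in case (A) and $\eta=1$ in case (B), so that $d_0\le\eta$ and $1\le3\eta\le\lambda$.

The construction writes the run of a Turing machine on robots, row by row, along a path that turns at the end of each row. Rules can check consecutive robots of the path, but they cannot require two rows to lie side by side. We obtain that by surrounding each robot of the path with a nearly densest packing of marker robots.

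### 4.1 The scaffold

A set is *$r$-separated* if its distinct points are at distance at least $r$. Let $\mathrm{pk}(r)$ be the largest size of a $1$-separated subset of an open ball of radius $r$. For $P\subset Z\subset\mathbb R^n$, let $G$ be the graph on $Z$ that joins distinct points at distance less than $\lambda$, except that in case (A) it never joins two points of $P$.

**Lemma 2 (Scaffold).** There are $H>0$, an integer $k\ge1$, $H\mathbb Z^n$-periodic sets $P\subset Z$ and a point $o\in Z\setminus P$ with the following properties. Write $o_z=o+Hz$ for $z\in\mathbb Z^n$, and let $P_j(z)$ be the set of points of $P$ within $j$ hops of $o_z$ in $G$.

1. $P$ is $1$-separated, $Z$ is $\eta$-separated, and $o$ has a neighbor at distance less than $2\eta$.
2. The points $o_{e_1}$ and $o_{e_2}$ are within $k$ hops of $o$.
3. For every $z$,
$$
|P_{6k}(z)|+|P_k(z)\cap P_k(z+e_2)|>\mathrm{pk}(6k\lambda). \tag{2}
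$$

By part 1, every finite induced subgraph of $G$ satisfies (1) and the spacing requirement.

Fix an even $m$ such that every nonzero vector of $mH\mathbb Z^n$ has norm greater than $12k\lambda$. The *color* $[p]$ of $p\in P$ is its class modulo $mH\mathbb Z^n$. There are finitely many colors, and the points of $P_{6k}(z)$ have distinct colors. We identify $\mathbb Z^2$ with the first two coordinates of $\mathbb Z^n$ and call the elements of $(\mathbb Z/m\mathbb Z)^2$ *phases*. For $z\in\mathbb Z^2$, the set of colors in $P_j(z)$ depends only on the phase of $z$. All these objects depend only on the norm and the sensor.

### 4.2 Tiles

A *machine* $M$ is a deterministic Turing machine with one tape, infinite to the right. It never moves left from the first cell, never writes the blank $\flat$, and does not start in its halting state. Inputs are nonempty words without blanks. These conventions lose no generality.

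A configuration is a sequence of *symbols*, each a tape letter or a pair of a state and a letter. In a configuration, the symbol $\flat$ is followed only by $\flat$. The next symbol of a cell is a function $F(l,s,r)$ of its own symbol $s$ and those of its two neighbors. We allow a border sign $\#$ as a neighbor and treat it as a cell without the head.

A *tile* is a triple $t=(l,s,r)$ with $s\ne\#$, such that $s=\flat$ implies $r\in\{\flat,\#\}$. It is *halting* if its center $s$ contains the halting state. For a second tile $t'=(l',s',r')$:

- $t'$ *follows* $t$ if $(l',s')=(s,r)$;
- $t'$ *covers* $t$ if $s'=F(l,s,r)$ and the two tiles have $\#$ in the same places.

The *successors* of a pair $(z,t)$ of a phase and a tile are the pairs

- $(z+e_1,t')$ where $t'$ follows $t$, if $z_2$ is even and $r\ne\#$;
- $(z-e_1,t')$ where $t$ follows $t'$, if $z_2$ is odd and $l\ne\#$;
- $(z+e_2,t')$ where $t'$ covers $t$, in the remaining cases.

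### 4.3 The ontology

The labels of the ontology $\mathcal O_M$ are $C$, a label $\mathsf{Mark}_c$ for each color, and a label $\mathsf{Cell}_{z,t}$ for each phase and tile. Each is a subclass of $\mathsf{Robot}$.

For a name $B$, let $B^{(j)}$ be the class of robots within $j$ hops of a member of $B$. It is derived by the rules

$$
B\sqsubseteq B^{(0)},\qquad B^{(j)}\sqsubseteq B^{(j+1)},\qquad \exists\mathrm{near}.B^{(j)}\sqsubseteq B^{(j+1)}\qquad(j<6k).
$$

The remaining rules are

$$
\begin{aligned}
&\text{(R1)}&&\mathsf{Mark}_c\sqcap\exists\mathrm{near}.\mathsf{Mark}_{c'}\sqsubseteq\mathsf{Fault}&&\text{for }c\ne c'\text{, in case (A) only},\\
&\text{(R2)}&&\mathsf{Cell}_{z,t}\sqcap\mathsf{Cell}_{z+e_2,t'}^{(2k+1)}\sqsubseteq\mathsf{Fault}&&\text{if }t'\text{ does not cover }t,\\
&\text{(R3)}&&\exists\mathrm{near}.\mathsf{Fault}\sqsubseteq\mathsf{Fault},\qquad C\sqcap\mathsf{Fault}\sqsubseteq\mathsf{Flagged},\\
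&\text{(R4)}&&\mathsf{Cell}_{z,t}\sqcap W_z\sqsubseteq\mathsf{Full}_{z,t},\\
&\text{(R5)}&&\mathsf{Full}_{z,t}\sqsubseteq\mathsf{Run}_{z,t}&&\text{if }t\text{ is halting},\\
&\text{(R6)}&&\mathsf{Full}_{z,t}\sqcap\mathsf{Run}_{z',t'}^{(k)}\sqsubseteq\mathsf{Run}_{z,t}&&\text{for each successor }(z',t')\text{ of }(z,t).
\end{aligned}
$$

Here $W_z$ is the conjunction of the classes $\mathsf{Mark}_{[p]}^{(j)}$ over $j\in\{k,6k\}$ and $p\in P_j(z)$. The recursion is linear. The safety axioms are $(\mathsf{Robot},\mathsf{Robot},\eta/2)$ and $(\mathsf{Flagged},\mathsf{Robot},2\eta)$.

### 4.4 The new subclass

Let $w$ be an input of length $g$. Let $s_0s_1\cdots$ be the initial configuration, put $s_{-1}=\#$, and let $t_i=(s_{i-1},s_i,s_{i+1})$. Then $t_g=(s_{g-1},\flat,\flat)$.

Let $h\le k$ be the hop distance from $o$ to $o_{e_1}$, and write $\Diamond$ for $h$ nested copies of $\exists\mathrm{near}$. Define

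$$
E_g=\mathsf{Run}_{(g,0),t_g},\qquad E_i=\mathsf{Full}_{(i,0),t_i}\sqcap\Diamond E_{i+1}\quad(0\le i<g).
$$

The new label $C_w$ is declared by the two axioms

$$
C_w\sqsubseteq C,\qquad C_w\sqcap\Diamond E_0\sqsubseteq\mathsf{Flagged}. \tag{3}
$$

They add no recursion and are computable from $w$ in polynomial time.

## 5 Inheritance and Undecidability

The first statement applies to every scene, whether or not it resembles the scaffold.

**Lemma 3 (Forced contact).** Let $x\in\mathsf{Full}_{z,t}$ and $y\in\mathsf{Full}_{z+e_2,t'}$ lie in a connected component without members of $\mathsf{Fault}$. If they are within $5k$ hops of each other, then they are within $2k+1$ hops, and $t'$ covers $t$.

By (2), the markers of $x$ leave no room for a second copy of the markers closest to $y$. The two sets must therefore touch, which shortens the distance between $x$ and $y$.

**Theorem 4 (Inheritance encodes halting).** Fix any norm on $\mathbb R^n$ with $n\ge2$ and any sensor that satisfies Assumption 1. For every machine $M$ and input $w$, the following hold in $\mathcal O_M$ extended by (3).

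1. If $M$ does not halt on $w$, then $C_w$ inherits from $C$.
2. If $M$ halts on $w$ after exactly $T$ steps, there is a counterexample with $O((T+|w|)^2)$ robots. With its robots at rest, all barriers before the relabeling are positive, and the relabeling activates a constraint that is violated.
3. In the situation of part 2, every counterexample has at least $T$ robots.

*Proof sketch.* A counterexample contains a fault-free path of cells that starts with the input and ends with a halting tile. At each turn, the new row begins within $k$ hops of the old one. One step along both rows raises their distance to at most $4k+1$ hops, and Lemma 3 brings it back to $2k+1$. The rows thus close like a zipper, and (R2) checks every cell of the computation. Conversely, a halting run can be written on the scaffold. Appendix A gives the full proof. $\square$

In part 1 the two classes compile to the same filter, and in part 2 the inherited barriers accept a state that is already unsafe. Replacing equality of constraints by the weaker demand that the inherited safe set remain safe therefore does not help.

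**Corollary 5 (No exact test).** Under the hypotheses of Theorem 4:

1. There is a fixed, linearly recursive ontology for which inheritance by a subclass declared as in (3) is undecidable. No computable function of the declaration bounds the size of the smallest counterexample. For the Euclidean norm and rational parameters, the problem is $\Pi^0_1$-complete.
2. There is a fixed ontology for which deciding whether a counterexample with at most $N$ robots exists, with $N$ in binary, is EXPTIME-hard.
3. Containment of monadic Datalog queries is undecidable on finite vertex-labeled unit disk graphs.

Every sound, terminating inheritance test thus rejects infinitely many subclasses that do inherit. Exhaustive validation on all teams up to a computable size does not establish inheritance either.

**Proposition 6 (Decidable cases).** Inheritance is decidable for the ontologies of Section 3 in each of the following cases.

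1. $\rho_+=\infty$, so that $\mathrm{near}$ can be any graph.
2. $n=1$, the norm is Euclidean, $d_0>0$, and $\rho_-,\rho_+,d_0$ are rational.
3. The ontology is not recursive, the norm is Euclidean, and $\rho_-,\rho_+,d_0$ are rational.

These cases follow from classical decision procedures, and part 1 is essentially the theorem of Cosmadakis et al. (1988). It gives the strongest test that ignores positions, and that test is sound for every sensor.

## 6 Conclusion

The classification test for certificate inheritance can be made exact for nonrecursive rules with rational Euclidean data. With linear recursion it cannot, in the plane or in space, for any sensor satisfying Assumption 1. The obstruction uses only a bounded sensing range and the limited room around a robot.

The construction is a worst case. Its ontology is large, and undecidability requires teams and floors of unbounded size, although bounded teams remain EXPTIME-hard. Corridors of fixed width and spacings outside Assumption 1 remain open.

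## Appendix A. Proofs

### A.1 The scaffold

**Proof of Lemma 2.** We take a nearly densest periodic packing and cut sparse straight lanes through it, along which one hop covers almost the full range $\lambda$. Fix $\varepsilon\in(0,1)$ with

$$
(1-\varepsilon)(1+\varepsilon)^{-2n}(6^n+1)>6^n. \tag{4}
$$

Let $\omega$ be the volume of the unit ball. Choose $c_0>0$ such that $\|x\|_\infty\ge c_0$ implies $\|x\|\ge1$.

*Step 1, packing density.* Let $\mu(L)$ be the largest size of a $1$-separated subset of $[0,L)^n$, and let $\Delta=\inf_{L>0}\mu(L)/L^n$. The lattice $c_0\mathbb Z^n$ shows that $\Delta\ge c_0^{-n}>0$. For fixed $L$, a ball of radius $r$ meets $(1+o(1))\,\omega r^n/L^n$ cubes of the grid of side $L$. Since $L$ is arbitrary,

$$
\mathrm{pk}(r)\le(\Delta+o(1))\,\omega r^n\qquad(r\to\infty). \tag{5}
$$

Repeat an optimal subset of $[0,L)^n$ with period $L+c_0$ in each coordinate. This gives a $1$-separated set $P^\ast$ of density at least $\Delta\,(L/(L+c_0))^n$. Fix $L$ so that this density exceeds $(1-\varepsilon)\Delta$.

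*Step 2, lanes.* Rational directions are dense, so there is a finite set $V=-V$ of primitive integer vectors such that the convex hull of $\{v/\|v\|:v\in V\}$ contains the closed ball of radius $1/(1+\varepsilon)$. Every $x\in\mathbb R^n$ can then be written as

$$
x=\sum_{v\in V}\alpha_vv,\qquad \alpha_v\ge0,\qquad\sum_{v\in V}\alpha_v\|v\|\le(1+\varepsilon)\|x\|. \tag{6}
$$

Let $H$ be a large multiple of $L+c_0$. Until $H$ is fixed, implicit constants do not depend on it. The *lanes* are the lines $Hz+\mathbb Rv$ with $z\in\mathbb Z^n$ and $v\in V$. Divide each segment $[Hz,H(z+v)]$ into $\lfloor H\|v\|/\lambda\rfloor+1$ equal pieces, and call their endpoints *stations*. For large $H$, the pieces have length in $[\lambda/2,\lambda)$.

A station is *crowded* if it is at distance less than $1$ from two different lanes. Each segment has $O(1)$ crowded stations, for the following reasons.

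- The lanes are the dilation by $H$ of a fixed, periodic, locally finite family of lines. Hence only $O(1)$ lanes come within distance $1$ of the segment.
- For large $H$, distinct parallel lanes are more than $1$ apart.
- A nonparallel lane is within distance $1$ of the segment only along an interval whose length is bounded in terms of the two directions.

Let $R$ be the set of stations that are not crowded.

*Step 3, the sets $P$ and $Z$.* Let $P$ consist of the points of $P^\ast$ at distance at least $1$ from every lane. Modulo $H\mathbb Z^n$, the lanes consist of at most $|V|$ segments of length $O(H)$, so only $O(H)$ points are removed per period cell. That cell has volume $H^n$ and $n\ge2$. For large $H$, the density of $P$ is therefore at least $(1-\varepsilon)\Delta$.

The set $P\cup R$ is periodic, and it is $\eta$-separated because $\eta\le\min(1,\lambda/2)$. Extend it to a maximal $H\mathbb Z^n$-periodic $\eta$-separated set $Z$. Every $x\in\mathbb R^n$ has a point $\hat x\in Z$ at distance less than $\eta$, since otherwise $x+H\mathbb Z^n$ could be added. For $x\in Z$ we have $\hat x=x$.

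Distinct points of $Z$ at distance less than $3\eta$ are adjacent in $G$. Indeed $3\eta\le\lambda$, and in case (A) two such points cannot both lie in $P$. Cutting $[x,y]$ into pieces shorter than $\eta$ and rounding their endpoints to $Z$ gives, for any choice of $\hat x$ and $\hat y$,

$$
\mathrm{hop}(\hat x,\hat y)\le\|x-y\|/\eta+1. \tag{7}
$$

Put $o=\hat0$. It is at distance less than $1$ from a lane, so $o\notin P$. If $\|x-o\|=\eta$, then $\hat x\ne o$ and $\|\hat x-o\|<2\eta$. This proves part 1.

*Step 4, hop distances.* Consecutive stations that are not crowded are adjacent. By (7), each of the $O(1)$ pieces of a segment with a crowded endpoint costs $O(1)$ hops. For $v\in V$ and large $H$ it follows that

$$
\mathrm{hop}(o_z,o_{z+v})\le H\|v\|/\lambda+O(1)\le(1+\varepsilon)H\|v\|/\lambda .
$$

Now fix $H$. Given $x\in Z$, apply (6) to $(x-o)/H$ and put $z=\sum_v\lfloor\alpha_v\rfloor v$. Then $\|x-o_z\|\le H\sum_v\|v\|$. Travel from $o$ to $o_z$ along lanes and finish with (7). This gives a constant $c_1$ with

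$$
\mathrm{hop}(o,x)\le(1+\varepsilon)^2\|x-o\|/\lambda+c_1\qquad\text{for all }x\in Z. \tag{8}
$$

*Step 5, counting.* By (8) and the density of $P$,

$$
|P_j(0)|\ge\big((1-\varepsilon)(1+\varepsilon)^{-2n}-o(1)\big)\,\Delta\,\omega\,(\lambda j)^n\qquad(j\to\infty).
$$

With $c_2=\mathrm{hop}(o,o_{e_2})$, we have $P_{k-c_2}(0)\subseteq P_k(0)\cap P_k(e_2)$. Divide both sides of (2) at $z=0$ by $\Delta\omega(\lambda k)^n$ and let $k\to\infty$. The lower limit of the left side is at least the left side of (4). By (5), the upper limit of the right side is at most $6^n$. Thus (2) holds at $z=0$ for all large $k$, and at every $z$ by periodicity. Part 2 also holds for large $k$. $\square$

### A.2 Forced contact

**Proof of Lemma 3.** Choose a representative of $z$ in $\mathbb Z^2$. By (R4) we can make the following choices.

- For each $p\in P_{6k}(z)$, choose a robot $a_p$ labeled $\mathsf{Mark}_{[p]}$ within $6k$ hops of $x$. If $p\in P_k(z)$, choose it within $k$ hops of $x$.
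- For each $p\in P_k(z)\cap P_k(z+e_2)$, choose a robot $b_p$ labeled $\mathsf{Mark}_{[p]}$ within $k$ hops of $y$.

All robots in this list are within $6k$ hops of $x$. By (1), they lie in the open ball of radius $6k\lambda$ around $x$. By (2), two entries of the list have positions at distance less than $1$.

In case (B) these entries are the same robot, because $d_0=1$. In case (A) they are the same robot or near each other, because $\rho_-=1$. Each robot has one label and (R1) derives no fault, so in both cases the two entries have the same color.

The points of $P_{6k}(z)$ have distinct colors. The two entries are therefore $a_p$ and $b_p$ for one $p\in P_k(z)\cap P_k(z+e_2)$. Hence $x$ and $y$ are within $k+1+k$ hops. Since (R2) derives no fault, $t'$ covers $t$. $\square$

### A.3 Inheritance encodes halting

**Proof of Theorem 4, parts 1 and 3.** Suppose that relabeling a robot $e$ from $C$ to $C_w$ changes the constraints of a scene. We show that $M$ halts on $w$, after at most as many steps as the scene has robots.

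*The path.* The name $\mathsf{Flagged}$ occurs on the left of no rule, and $C_w$ occurs only in (3). Apart from the new label, the only membership that can change is therefore $\mathsf{Flagged}(e)$. So $e$ satisfies $\Diamond E_0$ and is not in $\mathsf{Fault}$. By (R3), its whole component has no member of $\mathsf{Fault}$.

Unfolding $\Diamond E_0$ gives robots $x_i\in\mathsf{Full}_{(i,0),t_i}$ for $0\le i\le g$ in this component, with $x_g\in\mathsf{Run}_{(g,0),t_g}$. Continue this sequence by tracing the derivation of $\mathsf{Run}$ back through (R6), each time to a membership derived strictly earlier, until (R5) is reached. We obtain a finite sequence with the following properties.

- Every robot in it belongs to the class $\mathsf{Full}_{z,t}$ that matches its label $\mathsf{Cell}_{z,t}$.
- Each robot is within $k$ hops of the previous one, and its pair $(z,t)$ is a successor of the previous pair.
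- The last tile is halting.
- The robots from $x_g$ onward are distinct, because a robot has one label and so belongs to at most one class $\mathsf{Run}_{z,t}$.

*The first row.* The tile $t_g$ has center $\flat$, and every tile that follows a tile with center $\flat$ has center $\flat$. None of these tiles is halting. The sequence therefore continues to the right until, at some index $a>g$, it reaches a tile whose right entry is $\#$.

Let $u^0=s_0\cdots s_a$. Define $u^{j+1}_i=F(u^j_{i-1},u^j_i,u^j_{i+1})$ for $0\le i\le a$, with $u^j_{-1}=u^j_{a+1}=\#$.

Call row $j$ *complete* if the sequence, directly after row $j-1$, lists robots $x_{0,j},\dots,x_{a,j}$, where $x_{i,j}$ has phase $(i,j)$ and tile $(u^j_{i-1},u^j_i,u^j_{i+1})$. They must appear in this order for even $j$ and in reverse order for odd $j$. Row $0$, with which the sequence begins, is complete.

*The next row.* Suppose that row $j$ is complete and that the sequence continues. We treat even $j$, and odd $j$ is the mirror image. The next robot $y_a$ has phase $(a,j+1)$ and is within $k$ hops of $x_{a,j}$.

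Assume that the sequence has reached a robot $y_i$ of phase $(i,j+1)$ within $5k$ hops of $x_{i,j}$. By Lemma 3, it is within $2k+1$ hops of $x_{i,j}$, and its tile covers that of $x_{i,j}$. So its center is $u^{j+1}_i$, its left entry is $\#$ exactly when $i=0$, and its right entry is $\#$ exactly when $i=a$.

If $i>0$ and the sequence continues, the next robot $y_{i-1}$ has phase $(i-1,j+1)$. Going through $y_i$ and $x_{i,j}$ gives

$$
\mathrm{hop}(y_{i-1},x_{i-1,j})\le k+(2k+1)+k\le5k .
$$

By descending induction on $i$, either the sequence ends in row $j+1$ at a tile with center $u^{j+1}_i$, or it reaches $y_0$. In the second case, the relation "follows" makes the side entries of the tiles equal to the neighboring centers, so row $j+1$ is complete.

*Halting.* The sequence is finite, so its last tile has center $u^j_i$ for some $i$ and $j$, and this symbol contains the halting state. The words $u^0,u^1,\dots$ agree with the configurations of $M$ as long as the head stays in the cells $0,\dots,a$. If the head leaves, no later word contains a state. Hence $M$ halts after some number $T\le j$ of steps. The rows $1,\dots,j$ contribute at least $j$ distinct robots, which proves parts 1 and 3. $\square$

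**Proof of Theorem 4, part 2.** Put $a=g+T+1$, so that the head stays in the cells $0,\dots,a$. Consider the points $o_{(i,j)}$ with $-1\le i\le a$ and $0\le j\le T$. Place a robot at every point of $Z$ within $6k$ hops of one of them, and let $\mathrm{near}$ be the induced subgraph of $G$. This is a scene with $O((T+g)^2)$ robots, and it contains every path of at most $6k$ hops from each of these points.

Assign labels as follows.

- A robot at $p\in P$ has label $\mathsf{Mark}_{[p]}$.
- For $0\le i\le a$ and $0\le j\le T$, the robot at $o_{(i,j)}$ has label $\mathsf{Cell}_{(i,j),t}$. Here $t$ is the triple around cell $i$ in the configuration at time $j$, with $\#$ in the cells $-1$ and $a+1$.
- All other robots have label $C$, including the robot $e$ at $o_{(-1,0)}$.

No fault is derived. In case (A), two points of $P$ are never adjacent, so (R1) does not apply. For (R2), suppose that cells at $o_z$ and $o_{z'}$ are within $2k+1$ hops and that $z'\equiv z+e_2\pmod m$. Then $o_{z'}$ and $o_{z+e_2}$ are within $3k+1$ hops in $G$, and they differ by a vector of $mH\mathbb Z^n$. The choice of $m$ gives $z'=z+e_2$, so the second tile covers the first.

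Every cell belongs to its class $\mathsf{Full}_{z,t}$ by the definition of $P_j(z)$. Traverse the rows in alternating directions, starting at $(0,0)$. Each step goes to a successor within $k$ hops, and the traversal reaches a halting tile in row $T\ge1$. By (R5) and (R6), every cell up to that one belongs to its class $\mathsf{Run}_{z,t}$, including the cell at $(g,0)$. Horizontally consecutive points $o_z$ are exactly $h$ hops apart, so $e$ satisfies $\Diamond E_0$.

Before the relabeling no robot is flagged. Every active keep-out distance is $\eta/2$ and all distances are at least $\eta$, so all barriers are positive at rest. After the relabeling, $e$ is flagged by (3). By part 1 of Lemma 2 and periodicity, it has a neighbor at distance less than $2\eta$, which violates the second safety axiom. $\square$

### A.4 No exact test

**Proof of Corollary 5.** *Part 1.* Choose $M$ with a $\Sigma^0_1$-complete halting problem. By Theorem 4, $C_w$ inherits exactly when $M$ does not halt on $w$, so inheritance is $\Pi^0_1$-hard. A computable bound on the smallest counterexample would bound the halting time, by part 3 of the theorem, and so decide halting.

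For rational Euclidean data, the existence of positions that realize a given finite graph is a sentence about the real field, which is decidable (Tarski, 1951). Counterexamples can therefore be enumerated, and inheritance lies in $\Pi^0_1$.

*Part 2.* Choose $M$ and a polynomial $q$ such that $M$ halts within $2^{q(|w|)}$ steps on the words of an EXPTIME-complete language and runs forever on all others. Take $N=c\,(2^{q(|w|)}+|w|)^2$, where the integer $c$ bounds the constant in part 2 of Theorem 4. A counterexample with at most $N$ robots exists exactly when $w$ is in the language.

*Part 3.* Take the Euclidean plane with $\rho_-=\rho_+=1$ and $d_0=0$, so that scenes are labeled unit disk graphs. Both $\Diamond E_0$ and $\mathsf{Fault}$ are monadic Datalog queries. By Section A.3, some scene has a robot that satisfies the first and not the second exactly when $M$ halts on $w$. $\square$

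### A.5 Decidable cases

**Proof of Proposition 6.** A membership is entailed exactly when it holds in every family of sets that contains the asserted labels and is closed under the rules. Being a counterexample is therefore expressible, effectively, in monadic second-order logic (MSO) over the labeled graph $\mathrm{near}$.

*Part 1.* Every finite graph is realized by placing the robots far apart. Suppose that relabeling $e$ activates a new constraint $(\sigma,a,b)$. Form the tree of all walks from $a$ of length at most $L$. Join each walk to its one-step extensions, and give it the label of its endpoint.

The endpoint map preserves labels and edges, so it preserves derived memberships. The constraint on the walks $(a)$ and $(a,b)$ is thus inactive in the tree. For large $L$ it becomes active once all walks that end in $e$ are relabeled, because the two finite derivations lift to the tree. Relabeling these walks one at a time gives a counterexample whose graph is a tree. Satisfiability of MSO on finite trees is decidable (Thatcher and Wright, 1968).

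*Part 2.* List the robots from left to right. Among its predecessors, a robot can be near only the last $b=\lceil\rho_+/d_0\rceil$. Encode the labeled graph by a word whose letters give the label of a robot and its neighbors among these $b$ predecessors.

Read positions as time stamps. A timed automaton with $b+1$ clocks, reset cyclically, checks (1) and the spacing requirement by comparisons with rational constants. The untimed language of a timed automaton is effectively regular (Alur and Dill, 1994), so the encodings of scenes form an effectively regular language. The words that encode counterexamples are MSO-definable and hence effectively regular as well (Büchi, 1960). Emptiness of the intersection is decidable.

*Part 3.* Without recursion, the depth of a derivation is at most the number of class names, and its branching is bounded by the size of the rules. A derivation thus involves a computably bounded number of robots.

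Suppose that relabeling $e$ activates $(\sigma,a,b)$. Keep only $e$, $a$, $b$ and the robots in one derivation each of $B_\sigma(a)$ and $B'_\sigma(b)$. In this smaller scene the constraint is still active after the relabeling, and by monotonicity it is still inactive before. It therefore suffices to examine finitely many labeled graphs, and the realizability of each is decidable (Tarski, 1951). $\square$
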